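\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{An elementary proof of the rank bound for the\\ low rank nonuniform fast Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By splitting a complex exponential into two factors and truncating the Taylor series of each, we give a short proof of the theorem of Ruiz-Antol\'{i}n and Townsend on which their nonuniform fast Fourier transform is based. The theorem provides an approximation of explicit rank $K=\mathcal{O}(\log(1/\epsilon)/\log\log(1/\epsilon))$ and entrywise error $\epsilon$ to the matrix of ratios between nonuniform and uniform Fourier modes. The only analytic tool in our proof is the power series of $e^z$. It uses no Bessel functions, interpolation theory, or contour integrals, and it delivers the same $K$ with an error of at most $\epsilon/28$. A few more lines show that the particular approximation used in their algorithm has an error of at most $\epsilon/14$.
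\end{abstract}

\section{Introduction}
Evaluating a Fourier series at nonequispaced points is a basic step in signal processing and imaging. Given coefficients $\underline{c}=(c_0,\ldots,c_{N-1})^\intercal$ and real samples $x_0,\ldots,x_{N-1}$, the task is to compute
\begin{equation}
f_j=\sum_{k=0}^{N-1}c_ke^{-2\pi i x_jk},\qquad 0\leq j\leq N-1.
\label{eq:NUDFT}
\end{equation}
Ruiz-Antol\'{i}n and Townsend~\cite{RT} approximate these sums with a small number of fast Fourier transforms (FFTs) of size $N$. Their method has since become the basis of quantum algorithms for the same task~\cite{AKY,GK}.

The method depends on one matrix. Let $0<\gamma\leq 1/2$ and consider
\begin{equation}
A_{jk}=e^{-2\pi i(x_j-j/N)\omega_k},\qquad \left|x_j-\frac{j}{N}\right|\leq\frac{\gamma}{N},\qquad \omega_k\in[0,N],\qquad 0\leq j,k\leq N-1.
\label{eq:A}
\end{equation}
When $\omega_k=k$, the matrix of the transform~\eqref{eq:NUDFT} is the entrywise product of $A$ and the uniform Fourier matrix $F_{jk}=e^{-2\pi ijk/N}$. Each rank-1 term in an approximation to $A$ then costs one FFT. The main theorem of~\cite{RT}, which is Theorem~A.2 there, says that for $0<\epsilon<1$ an entrywise error of $\epsilon$ can be achieved with rank at most
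\begin{equation}
K=\max\left\{3,\Big\lceil 5\gamma e^{W(\log(140/\epsilon)/(5\gamma))}\Big\rceil\right\}.
\label{eq:K}
\end{equation}
Here, $W$ is the Lambert function: for $x>0$, $W(x)$ is the positive solution of $we^w=x$. This $K$ is chosen so that $140(5\gamma/K)^K\leq\epsilon$.

The obvious elementary approach is to truncate one Taylor series, as in~\cite{AD}, but this does not reach~\eqref{eq:K}. Even after the frequencies are centered, the exponent can be as large as $\pi\gamma$ in modulus. The error then decays like $(e\pi\gamma/K)^K$, up to an algebraic factor, and $e\pi\approx 8.54$ exceeds $5$. Our observation is that two Taylor series suffice. If $P(z)=\sum_{m=0}^{K-1}z^m/m!$, then
\begin{equation}
e^{2h\cos\theta}=\exp(he^{i\theta})\exp(he^{-i\theta})\approx P(he^{i\theta})P(he^{-i\theta}).
\label{eq:MainIdea}
\end{equation}
The splitting halves the bound on the exponent, so $e\pi$ becomes $e\pi/2<5$. It costs nothing in rank, because the product on the right is a combination of the $K$ functions $1,\cos\theta,\ldots,\cos((K-1)\theta)$.

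We know of three earlier routes to a bound of this strength:
\begin{itemize}[leftmargin=*]
\item \textbf{Bivariate Chebyshev expansions.} In~\cite[App.~A]{RT}, the expansion coefficients are written as products of Bessel functions and estimated with tabulated inequalities. Guan and Katiyar~\cite[Rem.~3.2]{GK} point out that the tail summed there omits the terms in which just one index is at least $K$. They bound the whole tail for $\gamma=1/2$, again through Bessel functions~\cite[Lem.~4.1]{GK}.

\item \textbf{The Jacobi--Anger expansion.} O'Neil and Rokhlin~\cite[Lem.~3.2]{OR} and Barnett~\cite[Sec.~4]{Barnett} expand $e^{ixt}$ in Chebyshev polynomials of $t$ alone. One must identify the coefficients as Bessel functions, supply a decay estimate for those functions, and then sum the tail.

\item \textbf{Chebyshev interpolation.} Interpolation in one variable is used by Cand\`{e}s, Demanet, and Ying~\cite{CDY} and by Chen and Lindsey~\cite[Prop.~1]{CL}. One needs a theorem on the interpolation error, such as the Bernstein ellipse bound~\cite[Thm.~8.2]{Trefethen} or the remainder formula together with the size of the Chebyshev node polynomial.
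\end{itemize}
The last two adapt readily to~\eqref{eq:A} and give the shortest earlier proofs that we know. In both, the decisive estimate is a separate result that has to be cited or proved first. With~\eqref{eq:MainIdea} that step disappears, since the error is controlled directly by a tail of the exponential series.

The rate of convergence is therefore not new, and neither are our two ingredients. Multiplying the series of the two factors in~\eqref{eq:MainIdea} is the classical way to expand the Bessel generating function~\cite[Sec.~2.1]{Watson}, and our tail estimate is the Chernoff bound for a Poisson distribution. Chernoff bounds are used to truncate Chebyshev expansions in a related way by Sachdeva and Vishnoi~\cite[Sec.~3]{SV}. The simplification comes from truncating the two factors \emph{before} multiplying them, so that Bessel coefficients are never formed or estimated.

Section~\ref{sec:Proof} contains the complete proof. The remaining sections are supplements: Section~\ref{sec:Chebyshev} treats the specific matrix constructed in~\cite{RT}, and Section~\ref{sec:Transform} recalls how the fast transform follows.

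\section{Low rank approximation via a product of Taylor expansions}\label{sec:Proof}
We first bound the error in~\eqref{eq:MainIdea}.

\begin{lemma}\label{lem:Product}
Let $0<\gamma\leq1/2$ and let $K\geq1$ be any integer. For $\theta\in\mathbb{R}$ and $h\in\mathbb{C}$ with $|h|\leq\pi\gamma/2$,
\[
\left|e^{2h\cos\theta}-\sum_{m=0}^{K-1}\sum_{n=0}^{K-1}\frac{h^{m+n}}{m!\,n!}\cos((m-n)\theta)\right|\leq 5\left(\frac{5\gamma}{K}\right)^{K}.
\]
\end{lemma}
\begin{proof}
Multiplying the absolutely convergent series for $\exp(he^{i\theta})$ and $\exp(he^{-i\theta})$, and pairing the term $(m,n)$ with the term $(n,m)$, gives
\begin{equation}
e^{2h\cos\theta}=\sum_{m,n\geq0}\frac{h^{m+n}}{m!\,n!}e^{i(m-n)\theta}=\sum_{m,n\geq0}\frac{h^{m+n}}{m!\,n!}\cos((m-n)\theta).
\label{eq:Series}
\end{equation}
Let $a=\pi\gamma/2$. Since $a<1\leq K$, we have $a^m\leq(a/K)^KK^m$ for $m\geq K$. Every discarded term has $m\geq K$ or $n\geq K$, so the error is at most
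\begin{equation}
\sum_{\max(m,n)\geq K}\frac{a^{m+n}}{m!\,n!}
\leq 2e^a\sum_{m\geq K}\frac{a^m}{m!}
\leq 2e^a\left(\frac{a}{K}\right)^{K}e^K
\leq 5\left(\frac{5\gamma}{K}\right)^{K},
\label{eq:Tail}
\end{equation}
because $2e^{\pi/4}<5$ and $e\pi/2<5$.
\end{proof}

Sampling the lemma gives the theorem. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry of a matrix.

\begin{theorem}\label{thm:Main}
Let $N\geq1$, $0<\epsilon<1$, and $0<\gamma\leq1/2$. For the matrix $A$ in~\eqref{eq:A} and the integer $K$ in~\eqref{eq:K}, there is a matrix $A_K$ of rank at most $K$ with
\[
\|A-A_K\|_{\max}\leq\epsilon/28.
\]
Moreover, $K=\mathcal{O}(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\rightarrow0$, uniformly in $\gamma$.
\end{theorem}
\begin{proof}
Set $h_j=-i\pi(Nx_j-j)/2$ and $\theta_k=\cos^{-1}(2\omega_k/N-1)$. Then
\[
A_{jk}=e^{2h_j}e^{2h_j\cos\theta_k},\qquad |e^{2h_j}|=1,\qquad |h_j|\leq\pi\gamma/2.
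\]
Define
\begin{equation}
(A_K)_{jk}=e^{2h_j}\sum_{m=0}^{K-1}\sum_{n=0}^{K-1}\frac{h_j^{m+n}}{m!\,n!}\cos((m-n)\theta_k).
\label{eq:AK}
\end{equation}
Each row of $A_K$ is a combination of the vectors $(\cos r\theta_0,\ldots,\cos r\theta_{N-1})$ with $0\leq r\leq K-1$, so $A_K$ has rank at most $K$. By Lemma~\ref{lem:Product}, $\|A-A_K\|_{\max}\leq5(5\gamma/K)^K$.

It remains to unpack~\eqref{eq:K}. Let $L=\log(140/\epsilon)$ and $w=W(L/(5\gamma))>0$, so that $5\gamma we^w=L$. Using $K\geq5\gamma e^w$ twice, we obtain
\begin{equation}
(5\gamma/K)^K\leq e^{-wK}\leq e^{-L}=\epsilon/140,
\label{eq:Lambert}
\end{equation}
which proves the error bound. Finally, the number $5\gamma e^w=L/w$ is at most $\tfrac52\sqrt{L}$ if $w\leq\tfrac12\log L$, and at most $2L/\log L$ otherwise. Hence, $K=\mathcal{O}(L/\log L)$.
\end{proof}

This proves~\cite[Thm.~A.2]{RT} in full. The condition $K\geq 3$ was never used, and taking $L=\log(5/\epsilon)$ instead shows that rank $\lceil5\gamma e^{W(\log(5/\epsilon)/(5\gamma))}\rceil$ is already enough for an error of $\epsilon$.

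\section{The truncated bivariate Chebyshev expansion}\label{sec:Chebyshev}
The theorem in~\cite{RT} is an existence statement, but the algorithm there uses a particular approximation, which differs from~\eqref{eq:AK}. The estimate~\eqref{eq:Tail} covers that approximation too.

Let $b_{pr}$ be the bivariate Chebyshev coefficients of $e^{-i\pi\gamma st}$ on $[-1,1]^2$. Equivalently, they are the coefficients of the cosine series
\begin{equation}
e^{-i\pi\gamma\cos\phi\cos\theta}=\sum_{p,r\geq0}b_{pr}\cos(p\phi)\cos(r\theta).
\label{eq:Bivariate}
\end{equation}
With $h_j$ and $\theta_k$ as above and $\phi_j=\cos^{-1}((Nx_j-j)/\gamma)$, the matrix in~\cite[(2.6)]{RT} is
\[
(C_K)_{jk}=e^{2h_j}\sum_{p=0}^{K-1}\sum_{r=0}^{K-1}b_{pr}\cos(p\phi_j)\cos(r\theta_k),
\]
where the customary factors of $1/2$ are absorbed into $b_{pr}$. Like $A_K$, it has rank at most $K$. We do not need a formula for its coefficients.

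\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:Main}, $\|A-C_K\|_{\max}\leq\epsilon/14$.
\end{corollary}
\begin{proof}
Let $a=\pi\gamma/2$. Put $h=-ia\cos\phi$ in~\eqref{eq:Series}, and expand each power of $\cos\phi$ by the binomial theorem:
\[
\cos^{\ell}\phi=\sum_{q=0}^{\ell}2^{-\ell}\binom{\ell}{q}\cos((\ell-2q)\phi).
\]
These weights are nonnegative and sum to $1$. The term $(m,n)$ of~\eqref{eq:Series} therefore becomes a combination of products $\cos(p\phi)\cos(r\theta)$ with $r=|m-n|$, whose coefficients have moduli summing to $a^{m+n}/(m!\,n!)$. The resulting series converges absolutely and uniformly, so by the orthogonality of cosines, collecting like terms gives~\eqref{eq:Bivariate}. Since $|m-n|\geq K$ forces $\max(m,n)\geq K$, it follows from~\eqref{eq:Tail} that
\[
\sum_{p\geq0}\sum_{r\geq K}|b_{pr}|\leq5(5\gamma/K)^K.
\]
The left side of~\eqref{eq:Bivariate} is symmetric in $\phi$ and $\theta$, so $b_{pr}=b_{rp}$ and the terms with $p\geq K$ obey the same bound. As $2h_j=-i\pi\gamma\cos\phi_j$, we conclude from~\eqref{eq:Lambert} that
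\[
\|A-C_K\|_{\max}\leq\sum_{\max(p,r)\geq K}|b_{pr}|\leq10(5\gamma/K)^K\leq\epsilon/14.\qedhere
\]
\end{proof}

\section{The fast transform for arbitrary samples}\label{sec:Transform}
For completeness, we recall the reduction in~\cite[Sec.~2.2]{RT}. Let $x_0,\ldots,x_{N-1}$ be any real numbers, let $s_j$ be a nearest integer to $Nx_j$, and let $t_j=s_j\bmod N$. Then
\[
e^{-2\pi ix_jk}=e^{-2\pi i(x_j-s_j/N)k}\,F_{t_jk},\qquad |Nx_j-s_j|\leq1/2.
\]
The proof of Theorem~\ref{thm:Main} applies to the first factor with $\gamma=1/2$, $\omega_k=k$, and $h_j=-i\pi(Nx_j-s_j)/2$. Grouping the terms of~\eqref{eq:AK} by $r=|m-n|$ gives $A_K=\sum_{r=0}^{K-1}\underline{u}_r\underline{v}_r^\intercal$, where
\[
(\underline{u}_r)_j=e^{2h_j}\sum_{\substack{0\leq m,n\leq K-1\\ |m-n|=r}}\frac{h_j^{m+n}}{m!\,n!},\qquad(\underline{v}_r)_k=\cos(r\theta_k).
\]
These vectors do not depend on $\underline{c}$ and can be precomputed in $\mathcal{O}(K^2N)$ operations, which matches the planning cost in~\cite{RT}. If $D_{\underline{v}}$ is the diagonal matrix with diagonal $\underline{v}$, then the sums in~\eqref{eq:NUDFT} satisfy
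\[
\left|f_j-\sum_{r=0}^{K-1}(\underline{u}_r)_j\,\big(FD_{\underline{v}_r}\underline{c}\big)_{t_j}\right|\leq\epsilon\|\underline{c}\|_1,\qquad0\leq j\leq N-1.
\]
After the precomputation, the transform thus takes $K$ FFTs of size $N$ and $\mathcal{O}(KN)$ further operations, for a total of $\mathcal{O}(N\log N\log(1/\epsilon)/\log\log(1/\epsilon))$.

\end{document}
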